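# Identification and Minimax Estimation of Gaussian Copula Mixtures with Discrete Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint distribution with discrete margins does not determine its copula, and covariates are often expected to remove this difficulty. We determine how far they do so for nonparametric mixtures of Gaussian copulas. Without covariates, continuous, Poisson and negative binomial margins identify the copula. Identification fails with two finite-valued responses in dimension two, and with a single one in higher dimensions. Bounded continuous covariates restore identification in all of these cases, but they permit a polynomial rate of estimation only for the response types that did not need them. Otherwise the minimax rate is $n^{-\Theta(1/\log\log n)}$. For covariate-varying latent and Spearman correlations we find the exact exponents, with unknown varying coefficients of smoothness $\alpha\ge1/2$. The rate is $n^{-\alpha/(2\alpha+1)+o(1)}$ unless both responses are finite-valued, in which case it is $n^{-(\kappa+o(1))/\log\log n}$ with an explicit $\kappa$ that does not depend on $\alpha$. Finally, mixtures of Student copulas avoid the obstruction: they can be estimated at a polynomial rate in every dimension, even from binary responses alone.

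## 1. Introduction

### 1.1 Background and Motivation

Health surveys and disease registries record several outcomes per subject, many of them binary or ordinal. Copula regression describes each outcome by its own marginal model and assigns their dependence to a copula. With discrete margins, however, the joint distribution determines the copula only on a grid. This has led to serious doubts about what a fitted copula means (Genest and Nešlehová, 2007; Geenens, 2020).

Two remedies are standard. One restricts the copula to a parametric family, for which Nasri and Rémillard (2023) give identifiability criteria. The other relies on covariates, which move the grid (Trivedi and Zimmer, 2017). Yang et al. (2020) estimate an unrestricted copula on the region swept out by the moving grid. If the covariates are bounded and the responses are binary, this region is only part of the unit cube. Without further restrictions, global quantities such as the latent correlation are then only partially identified, as in Moss and Grønneberg (2023).

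Jeong and Jeong (2026) proposed a model between these two positions. It combines varying-coefficient margins with an infinite mixture of Gaussian copulas whose weights depend on a covariate $t$. They show that it approximates general kernel mixtures of Gaussian copulas. In the first version of their paper, they fit it to seven finite-valued health outcomes and body mass index, and interpret the 28 latent correlations as functions of age.

The model is infinite-dimensional, so parametric criteria do not apply. Its members are analytic, so a small region may still determine the whole copula. Approximation theory does not say whether the data determine the fitted dependence, or how accurately. We answer these two questions.

### 1.2 Contributions

Our main finding is that the boundary for identification *without* covariates is also the boundary for polynomial rates *with* bounded covariates (Theorems 1 and 2). Call a response *finite* if it takes finitely many values. For the marginal families of Jeong and Jeong (2026), the classification is as follows.

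| Responses | Identified without covariates | Minimax rate with bounded continuous covariates |
|---|---|---|
| $m=2$, at most one finite | Yes, unless one is a fair coin | Polynomial |
| $m=2$, both finite | No | $n^{-\Theta(1/\log\log n)}$ |
| $m\ge3$, none finite | Yes | Polynomial |
| $m\ge3$, at least one finite | No | $n^{-\Theta(1/\log\log n)}$ |

Theorem 3 gives the exact minimax exponent for each pairwise latent correlation and Spearman correlation. In the subpolynomial case this includes the constant in the exponent. Theorem 4 shows that Student components restore polynomial rates for every combination of responses. We know of no earlier identification criterion or minimax rate for a nonparametric mixture of Gaussian copulas with discrete margins.

Several tools come from earlier work. The Hermite expansion of bivariate correlation mixtures is due to Sarmanov and Bratoeva (1967). Our extrapolation lemma follows the approach of Demanet and Townsend (2019) and Batenkov et al. (2019). Gaillac and Gautier (2022) study the related problem of bounded regressors in linear random coefficient models. Pairing polynomial approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011). We correct for estimated margins by the orthogonalization principle described in Chernozhukov et al. (2018).

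The order $n^{-c/\log\log n}$ also appears, with unmatched constants, in work of Nguyen et al. (2026) on local features of the mixing measure in Gaussian location mixtures. There it comes from deconvolution. Here the target is the mixture itself, and the loss comes from discretization. The lower bound for $m\ge3$ needs a new construction (Lemma S6), because all but one coordinate may be fully observed and every component must have unit variances.

Section 2 sets up the model. Section 3 treats identification and Section 4 treats minimax rates. Section 5 discusses the scope of the results. All proofs are in the supplement.

## 2. Modeling Framework

### 2.1 Marginal and Dependence Models

Fix $m\ge2$ and $\lambda_0\in(0,1)$. Let $\mathcal Q$ be the set of $m\times m$ correlation matrices with smallest eigenvalue at least $\lambda_0$. Each off-diagonal entry ranges over $[-r,r]$, where $r=1-\lambda_0$. Write $\Phi_{\mathbf R}$ and $\phi_{\mathbf R}$ for the distribution function and density of $\mathrm N_m(\mathbf 0,\mathbf R)$. For a finite signed measure $\sigma$ on $\mathcal Q$, put
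$$
D_\sigma=\int\Phi_{\mathbf R}\,\sigma(d\mathbf R),\qquad f_\sigma=\int\phi_{\mathbf R}\,\sigma(d\mathbf R),\qquad C_\sigma(\mathbf u)=D_\sigma(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_m)).
$$
Let $c_\sigma$ be the density of $C_\sigma$. When $\sigma$ is a probability measure, $C_\sigma$ is a *Gaussian copula mixture*.

We observe $n$ independent copies of $(\mathbf x,t,\mathbf y)$. Here $t$ is uniform on $[0,1]$, $\mathbf x$ is bounded, and the design law of $(\mathbf x,t)$ is fixed and known. The conditional distribution function of $\mathbf y$ is
$$
H(\mathbf y;\mathbf x,t)=C_{K_t}\big(F_1(y_1;\mathbf x,t),\dots,F_m(y_m;\mathbf x,t)\big),\tag{1}
$$
where $K$ is a Markov kernel from $[0,1]$ to $\mathcal Q$. The choice $K_t=\sum_h\pi_h(t)\delta_{\mathbf R_h}$ gives the model of Jeong and Jeong (2026).

Each $F_k$ belongs to one of their six families, with linear predictor $\eta_k=\mathbf x^\top\boldsymbol\beta_k(t)$ and additional parameter $\boldsymbol\xi_k$. The finite families are the binary probit, the binomial logit, and the ordinal probit with first cut point zero. The *infinite* families are the Gaussian with identity link, and the gamma and negative binomial with log link.

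We call the configuration of responses **regular** if $m=2$ and at most one response is finite, or if $m\ge3$ and no response is finite.

### 2.2 Parameter Space

Fix $\alpha>0$, $B\ge1$ and $\ell_0>0$. Let $\mathcal H$ be the $\alpha$-Hölder ball on $[0,1]$: the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $B$, and the last is $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $B$. The parameter space $\Theta$, assumed nonempty, consists of all $(\boldsymbol\beta,\boldsymbol\xi,K)$ satisfying the following conditions.

- **(A1)** Each coordinate of each $\boldsymbol\beta_k$ lies in $\mathcal H$. Each $\boldsymbol\xi_k$ lies in a fixed compact subset of its open parameter space.
- **(A2)** For every $\mathbf u$, the function $t\mapsto C_{K_t}(\mathbf u)$ lies in $\mathcal H$.
- **(A3)** Given any $t$, the joint law of the linear predictors of the discrete responses dominates $\ell_0$ times Lebesgue measure on some cube of side $\ell_0$.

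Condition (A3) describes the favorable case in which the covariates move the grid in every direction. The cube may depend on $t$ and on the parameter. Only the upper bounds use this condition.

## 3. Identification without Covariates

In this section the margins $F_1,\dots,F_m$ are fixed and nondegenerate, and need not be parametric. We say that the copula is *identified* if any two Gaussian copula mixtures that give the same joint distribution are equal.

Define the threshold set $\mathcal A_k=\{\Phi^{-1}(F_k(y)):y\in\mathbb R\}\cap\mathbb R$. We call $F_k$ *rich* if
$$
\sum_{a\in\mathcal A_k}\frac1{1+a^2}=\infty.\tag{2}
$$
Continuous margins are rich. For an unbounded count, the squared $y$th threshold is asymptotic to $-2\log\{1-F_k(y)\}$. This has order $y$ for the negative binomial and $y\log y$ for the Poisson, so both are rich.

**Theorem 1.** *Suppose that each margin is either finite or rich. The copula is identified if and only if the configuration is regular and no margin is a two-point distribution with equal masses.*

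Thus uniqueness in Sklar's theorem holds within this infinite-dimensional class for Poisson and negative binomial data in every dimension. In contrast, one finite response destroys uniqueness when $m\ge3$, even if all the others are continuous. If $\mathbf x$ takes finitely many values, the same proof applies to the union of the threshold sets. Discrete covariates therefore do not identify the copula at a given $t$ in a nonregular configuration.

## 4. Minimax Rates with Covariates

### 4.1 Estimation of the Conditional Copula

Consider the minimax risk
$$
\mathcal R_n=\inf_{\hat c}\sup_{\Theta}\ \mathbb E\int_0^1\|\hat c_t-c_{K_t}\|_{L^1[0,1]^m}\,dt .
$$
From now on, $c$ and $C$ without subscripts denote positive constants that depend only on the fixed ingredients of the model. Their values may change between occurrences.

**Theorem 2.**

*(a) If the configuration is regular, then $\mathcal R_n\le Cn^{-c}$.*

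*(b) If it is not regular, then for all large $n$,*
$$
n^{-C/\log\log n}\le\mathcal R_n\le n^{-c/\log\log n}.
$$
*The lower bound holds even if the margins are known, the copula does not depend on $t$, and the loss is the supremum distance between copulas.*

The upper bound shows that the whole copula density is consistently estimable from binary data, although the covariates expose only part of the copula. The lower bound shows that no bounded design gives a polynomial rate. It persists over finite mixtures with an unrestricted number of components, because $\mathbf R\mapsto\phi_{\mathbf R}$ is continuous in $L^1$.

### 4.2 Estimation of Pairwise Dependence

Fix two responses $k\ne l$ and let $\Psi(t)=\int\psi(R_{kl})\,K_t(d\mathbf R)$. We consider two choices of $\psi$, each with an associated number $\omega$:
$$
\psi(\rho)=\rho,\quad\omega=1;\qquad\qquad\psi(\rho)=\frac6\pi\arcsin\frac\rho2,\quad\omega=\frac2{\sqrt3}.
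$$
The first gives the correlation of the latent normal scores. The second gives Spearman's correlation of the copula. Put
$$
\mathcal R_n(\Psi)=\inf_{\hat\Psi}\sup_\Theta\ \mathbb E\int_0^1|\hat\Psi(t)-\Psi(t)|\,dt,\qquad\kappa=\operatorname{arsinh}\frac{\omega\sqrt{1-r^2}}{r}.
$$

**Theorem 3.**

*(a) If at least one of the two responses is infinite, then $\mathcal R_n(\Psi)=n^{-\alpha/(2\alpha+1)+o(1)}$.*

*(b) If both are finite and $\alpha\ge1/2$, then*
$$
\mathcal R_n(\Psi)=\exp\Big\{-(\kappa+o(1))\frac{\log n}{\log\log n}\Big\}.
$$
*For the latent correlation, $\kappa=\operatorname{arcosh}(1/r)$.*

In part (a), discretization and unknown margins cost nothing in the exponent. In part (b), the constant $\kappa$ does not depend on the smoothness, the number of categories, the range of the covariates, or the other responses. It is also unchanged if the margins are known. With seven finite responses and one continuous response, part (a) covers 7 pairs and part (b) covers 21.

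### 4.3 Mixtures of Student Copulas

Fix $\nu\in(0,\infty)$. Replace each Gaussian component in (1) by the Student copula with $\nu$ degrees of freedom and the same matrix $\mathbf R$. Define $\Theta$ and $\mathcal R_n$ as before.

**Theorem 4.** *For mixtures of Student copulas, $\mathcal R_n\le Cn^{-c}$ for every $m\ge2$ and every configuration of responses.*

The slow rate therefore depends on the choice of kernel. In homogeneous coordinates, a Student mixture is analytic on a compact sphere, so a bounded number of continuation steps carries local information to the whole space.

### 4.4 Consequences for Posterior Inference

The inverse bounds in Lemmas S2 and S3 require only the true parameter to lie in $\Theta$. The fitted margins and the fitted kernel on $\mathcal Q$ may be arbitrary. Hence any posterior that contracts polynomially in Hellinger distance for the observed data also contracts for the copula, at a rate of the form given in Theorem 2. We do not verify this hypothesis for a particular prior.

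The lower bounds apply to every procedure. For two finite responses, the proof of Theorem 3 gives two asymptotically indistinguishable parameters whose values of $\Psi$ differ by at least $n^{-(\kappa+o(1))/\log\log n}$. A credible band with uniform 95% coverage must, with probability bounded away from zero, be at least this wide at these parameters.

## 5. Discussion

For Gaussian copula mixtures, the types of the responses decide what can be learned about latent dependence. Bounded covariates repair nonidentification, but only at a subpolynomial rate. Jeong and Jeong (2026) suggest other base copulas as a way to gain flexibility. Theorem 4 gives a second reason to consider them.

These results are asymptotic and concern the worst case. They do not exclude fast rates for mixtures with a fixed number of components. We have not determined the best exponents in Theorems 2(a) and 4. Unbounded designs, and infinite margins that violate (2), are also outside our classification.

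## References

Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 015011.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, 28, 504–524.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Dependence Modeling*, 8, 417–440.

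Genest, C. and Nešlehová, J. (2007). A primer on copulas for count data. *ASTIN Bulletin*, 37, 475–515.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Jeong, Y. and Jeong, S. (2026). Bayesian nonparametric modeling for multivariate conditional copula regression with varying coefficients. arXiv:2604.12859.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Moss, J. and Grønneberg, S. (2023). Partial identification of latent correlations with ordinal data. *Psychometrika*, 88, 241–252.

Nasri, B. R. and Rémillard, B. N. (2023). Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. arXiv:2301.13408.

Nguyen, T., Le, D., Bariletto, N., and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. arXiv:2612.13478.

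Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41, 351–360.

Sarmanov, O. V. and Bratoeva, Z. N. (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory of Probability and Its Applications*, 12, 470–481.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Trivedi, P. and Zimmer, D. (2017). A note on identification of bivariate copulas for discrete count data. *Econometrics*, 5(1), 10.

Yang, L., Frees, E. W., and Zhang, Z. (2020). Nonparametric estimation of copula regression models with discrete outcomes. *Journal of the American Statistical Association*, 115, 707–720.

---

# Supplement

## S1. Auxiliary Results

### S1.1 Basic Identities

Write $\|\sigma\|$ for the total variation norm. A *contrast* is a difference of two probability measures on $\mathcal Q$. Equivalently, $\sigma(\mathcal Q)=0$ and $\|\sigma\|\le2$. Throughout, $L=\log(1/\epsilon)$.

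A change of variables gives $\|c_\sigma\|_1=\|f_\sigma\|_1$. For real $\mathbf a$ and $\mathbf b$,
$$
|\phi_{\mathbf R}(\mathbf a+i\mathbf b)|\le\phi_{\mathbf R}(\mathbf a)\,e^{|\mathbf b|^2/(2\lambda_0)},\qquad|D_\sigma(\mathbf a+i\mathbf b)|\le\|\sigma\|\,e^{|\mathbf b|^2/(2\lambda_0)}.\tag{S1}
$$
The second bound follows from the first and the formula $\Phi_{\mathbf R}(\mathbf z)=\int_{\mathbf w\le\mathbf 0}\phi_{\mathbf R}(\mathbf z+\mathbf w)\,d\mathbf w$, which also shows that $D_\sigma$ is entire. We use the identity of Plackett (1954),
$$
\partial\phi_{\mathbf R}/\partial R_{kl}=\partial_k\partial_l\phi_{\mathbf R},\qquad k<l.\tag{S2}
$$

For the rest of this subsection let $m=2$, identify $\mathcal Q$ with $[-r,r]$, and let $\sigma$ be a contrast. Since all components have the same margins, $|D_\sigma(a,b)|\le\Phi(-|a|)$. Put $\sigma_k=\int\rho^k\sigma(d\rho)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials for the weight $\phi$. Mehler's formula $\phi_\rho(a,b)=\phi(a)\phi(b)\sum_k\rho^k\mathrm{He}_k(a)\mathrm{He}_k(b)/k!$ gives
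$$
\|c_\sigma\|_2^2=\sum_{k\ge1}\sigma_k^2,\qquad\int D_\sigma(a,b)\,\mathrm{He}_{k-1}(a)\,da=\frac{\sigma_k}{k}\,\mathrm{He}_{k-1}(b)\phi(b).\tag{S3}
$$

Next put
$$
s=\frac{\rho}{\sqrt{1-\rho^2}},\qquad s_0=\frac r{\sqrt{1-r^2}},\qquad v(s)=-\frac{\sigma([-r,\rho])}{1+s^2}.
$$
Then $\kappa=\operatorname{arsinh}(\omega/s_0)$. Integrating by parts, with $\partial_\rho\Phi_\rho=\phi_\rho$ and $d\rho/\sqrt{1-\rho^2}=ds/(1+s^2)$, we obtain
$$
D_\sigma(a,b)=\frac1{2\pi}\int_{-s_0}^{s_0}\exp\Big\{-\frac{(a^2+b^2)(1+s^2)}2+ab\,s\sqrt{1+s^2}\Big\}v(s)\,ds.\tag{S4}
$$
For both choices of $\psi$ we have $\psi'(\rho)\sqrt{1-\rho^2}=A_\psi(\omega^2+s^2)^{-1/2}$, with $A_\psi=1$ and $A_\psi=2\sqrt3/\pi$, respectively. Thus $\Psi_\sigma=\int\psi\,d\sigma$ satisfies
$$
\Psi_\sigma=A_\psi\int_{-s_0}^{s_0}\frac{v(s)\,ds}{\sqrt{\omega^2+s^2}}=A_\psi\sqrt{2\pi}\int_{\mathbb R}e^{-(\omega^2-1)a^2/2}D_\sigma(a,0)\,da.\tag{S5}
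$$
Writing $\|\cdot\|_\infty$ for the supremum over real arguments, we conclude from the tail bound on $D_\sigma$ that
$$
|\Psi_\sigma|\le C\|D_\sigma\|_\infty^{1/2}.\tag{S6}
$$

### S1.2 Extrapolation and Inverse Bounds

**Lemma S1.** *Let $D$ be entire on $\mathbb C^{m'}$, $m'\le m$, with $|D(\mathbf z)|\le2e^{|\mathbf z|^2/(2\lambda_0)}$. Let $U\subset[-A\ell,A\ell]^{m'}$ be a cube of side $\ell$. If $d$ is an integer and $A\ell\le M\le\sqrt d/2$, then*
$$
\sup_{|\mathbf z|_\infty\le M}|D(\mathbf z)|\le\Big(\frac{CM}\ell\Big)^d\ell^{-m'}\int_U|D|+\Big(\frac{CM}{\sqrt d}\Big)^d,\tag{S7}
$$
*where $C$ depends only on $m$, $\lambda_0$ and $A$. Consequently, for $\gamma\in(0,1)$ and any $M>0$,*
$$
\sup_{|\mathbf z|_\infty\le M}|D(\mathbf z)|\le C\Big(\int_U|D|\Big)^\gamma,\tag{S8}
$$
*where $C$ now also depends on $\ell$, $M$ and $\gamma$.*

*Proof.* Let $T$ be the Taylor polynomial of $D$ at the origin of total degree less than $d$. Apply Cauchy's estimate to $\zeta\mapsto D(\zeta\mathbf z)$ on the circle $|\zeta|=\sqrt d/|\mathbf z|_\infty$. This gives
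$$
|D(\mathbf z)-T(\mathbf z)|\le(C|\mathbf z|_\infty/\sqrt d)^d,\qquad|\mathbf z|_\infty\le\sqrt d/2.\tag{S9}
$$

Map $U$ affinely onto $[-1,1]^{m'}$ and expand $T$ in products of Legendre polynomials. There are at most $d^{m'}$ coefficients, each bounded by $(2d)^{m'}\ell^{-m'}\int_U|T|$. On $|\mathbf z|_\infty\le M$ the new coordinates are bounded by $4M/\ell$, so each product is bounded by $(CM/\ell)^d$. Hence $|T|\le(CM/\ell)^d\ell^{-m'}\int_U|T|$ there. Using (S9) on $U$ and on the polydisc proves (S7).

For (S8), we may assume that $M\ge A\ell$ and that $\epsilon=\int_U|D|$ is small and positive. With $d=\lceil3L/\log L\rceil$, the two terms in (S7) are at most $\epsilon^{1-o(1)}$ and $\epsilon^{3/2-o(1)}$. ∎

Let $\mu$ be the product of $m$ copies of $\frac12(\text{standard Cauchy}+\delta_{+\infty})$. Let $H$ come from a parameter in $\Theta$, with copula $\Gamma_t$. Let $H'$ have arbitrary conditional margins $F_k'$ and a copula $\Gamma_t'$ that does not depend on $\mathbf x$. Define
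$$
\Delta_t^2=\iint\{H(\mathbf y;\mathbf x,t)-H'(\mathbf y;\mathbf x,t)\}^2\,\mu(d\mathbf y)\,P(d\mathbf x\mid t).
$$
This is at most the average squared Hellinger distance between the two conditional laws.

**Lemma S2.** *There are constants $a_0,\ell_1>0$ with the following property. For each parameter in $\Theta$ and each $t$, there is a box $I=\prod_kI_k$ such that*
$$
\int_I\big|(\Gamma_t-\Gamma_t')(\Phi(a_1),\dots,\Phi(a_m))\big|\prod_k(1+|a_k|)^{-6}\,d\mathbf a\le C\Delta_t.
$$
*For an infinite response, $I_k=[a_0,\infty)$. For a finite response, $I_k$ is a subinterval of $[-a_0,a_0]$ of length $\ell_1$.*

*Proof.* Draw $(\mathbf x,\mathbf y)$ from $P(d\mathbf x\mid t)\mu(d\mathbf y)$. Put $u_k=F_k(y_k;\mathbf x,t)$ and $u_k'=F_k'(y_k;\mathbf x,t)$. Copulas are Lipschitz, so
$$
|\Gamma_t(\mathbf u)-\Gamma_t'(\mathbf u)|\le|H-H'|+\sum_k|u_k-u_k'|.
$$
The difference $u_k-u_k'$ equals $H-H'$ when all other coordinates of $\mathbf y$ are $+\infty$. Thus the left side has expectation at most $(1+m2^{m-1})\Delta_t$.

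It remains to show that the law of $\mathbf a=(\Phi^{-1}(u_k))_k$ dominates $c\prod_k(1+|a_k|)^{-6}d\mathbf a$ on such a box. All $\eta_k$ and $\boldsymbol\xi_k$ range over compact sets, and the estimates below are uniform on them. For continuous responses we prove the bound conditionally on $\mathbf x$. For discrete responses, (A3) then lets us treat the $\eta_k$ as independent and uniform on intervals of length $\ell_0$. So we may consider one coordinate at a time.

*Gaussian and gamma margins.* In the Gaussian case $a$ is affine in $y$, and its density is at least $c(1+|a|)^{-2}$. In the gamma case, for large $y$, we have $a^2\asymp y$ and the hazard rate is bounded. Since $1-\Phi(a)\le C\phi(a)$ for $a\ge0$, it follows that $da/dy\le C$. The density of $a$ is therefore at least $cy^{-2}\ge ca^{-4}$.

*Finite margins.* With probability bounded below, $y$ falls between the two lowest support points. Then $a$ is a known smooth function of $\eta$ with nonvanishing derivative. Its density is bounded below on an interval of fixed length.

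*Negative binomial margins.* Let $q=e^\eta/(\xi+e^\eta)$, and let $Y$ have this margin. The ratios of successive probabilities converge to $q$. Therefore, as the integer $y$ tends to infinity,
$$
a(y,\eta)^2=(2+o(1))\,y\log(1/q),\qquad\mathbb E(Y\mid Y>y)\le Cy.
$$
The score for $\eta$ is $Y(1-q)-\xi q$. Hence $|\partial_\eta F(y)|\le Cy\{1-F(y)\}$, and so $|\partial_\eta a(y,\eta)|\le Cy$.

Given a large $a$, take $y=\lfloor a^2/\{2\log(1/q)\}\rfloor$, with $q$ evaluated at the midpoint of the interval for $\eta$. The derivative of $\log(1/q)$ in $\eta$ is bounded away from zero. The values of $a(y,\cdot)$ at the two endpoints thus lie on opposite sides of $a$. The interval $[y,y+1)$ has Cauchy mass at least $cy^{-2}$, so the density at $a$ is at least $cy^{-3}\ge ca^{-6}$. ∎

For such a box, let $J_k$ be the initial segment of $I_k$ of length $\ell_1$.

**Lemma S3.** *Let $\sigma$ be a contrast with $\int_I|D_\sigma(\mathbf a)|\prod_k(1+|a_k|)^{-6}d\mathbf a\le\epsilon$, where $\epsilon$ is sufficiently small.*

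*(a) In every configuration, $\|f_\sigma\|_1\le\exp(-cL/\log L)$.*

*(b) In a regular configuration, $\|f_\sigma\|_1\le C\epsilon^c$.*

*(c) If $m=2$ and the first response is infinite, then $|\Psi_\sigma|\le C\epsilon^\gamma$ for every $\gamma\in(0,1)$, with $C$ depending on $\gamma$.*

*Proof.* Suppose that $|D_\sigma|\le\delta$ on the polydisc of radius $M\ge2$. Cauchy's estimate gives $|f_\sigma|\le\delta$ on $[-M+1,M-1]^m$. Therefore
$$
\|f_\sigma\|_1\le(2M)^m\delta+2m\,e^{-(M-1)^2/2}.\tag{S10}
$$

(a) Apply (S7) with $U=\prod_kJ_k$, $d=\lfloor L/\log L\rfloor$ and $M=c\sqrt d$. Choose $c$ so small that the second term is at most $e^{-d}$. The first term is at most $C^dd^{d/2}\epsilon\le\epsilon^{1/3}$. Now use (S10).

(b) First suppose that no response is finite. Apply (S7) with $U=[\ell,2\ell]^m$, $A=2$, $M=2\ell=c\sqrt d$ and $d=\lfloor c'L\rfloor$. Then $U\subset I$ for small $\epsilon$. For small $c$ and $c'$, the second term is at most $e^{-d}$ and the first is at most $C^dL^{3m}\epsilon\le\epsilon^{1/2}$. The claim follows from (S10).

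In the remaining case $m=2$, and we may assume that the first response is infinite. Apply (S7) with the same choices to $D_\sigma(\cdot,b)$, and integrate over $b\in J_2$. Together with the tail bound for $|a|>M$, this gives
$$
\int_{J_2}\int_{\mathbb R}|D_\sigma(a,b)|\,da\,db\le C\epsilon^c.
$$
By (S3), the Cauchy–Schwarz inequality and $|D_\sigma(a,b)|\le C\phi(a)$,
$$
\frac{\sigma_k^2}{k^2}\int_{J_2}\mathrm{He}_{k-1}(b)^2\,db\le C(k-1)!\,\epsilon^c.
$$
Uniformly on compact sets (Szegő, 1975, Section 8.22),
$$
\mathrm{He}_k(b)/\sqrt{k!}=\{2/(\pi k)\}^{1/4}e^{b^2/4}\{\cos(b\sqrt k-k\pi/2)+o(1)\}.
$$
The integral over $J_2$ is thus at least $c(k-1)!\,k^{-1/2}$ for large $k$, and by compactness for all $k\ge1$. Hence $\sigma_k^2\le\min(Ck^3\epsilon^c,4r^{2k})$. Split the sum in (S3) at $k=L$ and use $\|c_\sigma\|_1\le\|c_\sigma\|_2$.

(c) The function $D_\sigma(\cdot,0)$ is even by (S4). By (S5), it suffices to bound $\int_0^\infty|D_\sigma(a,0)|\,da$. The part over $[0,a_0]$ is at most $C\epsilon^\gamma$ by (S8). The part over $[\sqrt{2L},\infty)$ is at most $C\epsilon$.

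For the remaining $a$, apply (S8) to $D_\sigma(a,\cdot)$. Its growth bound holds uniformly in real $a$ by (S1), so
$$
|D_\sigma(a,0)|\le C\Big(\int_{J_2}|D_\sigma(a,b)|\,db\Big)^\gamma.
$$
By Jensen's inequality, this part contributes at most $L^C\epsilon^\gamma$. Since $\gamma<1$ is arbitrary, the claim follows. ∎

Part (b), applied with every $I_k$ a half-line, shows that every contrast satisfies
$$
\|f_\sigma\|_1\le C\|D_\sigma\|_\infty^c.\tag{S11}
$$

**Lemma S4.** *Let $m=2$. Fix a square $U$ and $0<\kappa'<\kappa$. For every large $N$ there is a function $w$ on $U$ such that $|w|\le(CN)^N$ and*
$$
\sup_{|\rho|\le r}\Big|\psi(\rho)-\int_Uw(\mathbf a)\{\Phi_\rho(\mathbf a)-\Phi(a_1)\Phi(a_2)\}\,d\mathbf a\Big|\le Ce^{-2\kappa'N}.
$$
*Here $C$ may depend on $U$ and $\kappa'$.*

*Proof.* The function $(\omega^2+s^2)^{-1/2}$ is holomorphic inside the ellipse with foci $\pm s_0$ and semi-minor axis $s_0\sinh\kappa=\omega$. By Bernstein's approximation theorem, some even polynomial of degree at most $2N$ approximates it on $[-s_0,s_0]$ within $Ce^{-2\kappa'N}$. This polynomial is uniformly bounded on that interval, so its coefficients are at most $C^N$ in absolute value.

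Let $\sigma(\mathcal Q)=0$ and $\|\sigma\|=1$, so that $|v|\le1$. By (S4),
$$
e^{a^2/2}D_\sigma(a,0)=\frac1{2\pi}\sum_{j\ge0}\frac{(-a^2/2)^j}{j!}\int s^{2j}v(s)\,ds.
$$
Cauchy's estimate on $|a|=1$ and (S7) with $d=4N$ give, for $j\le N$,
$$
\Big|\int s^{2j}v(s)\,ds\Big|\le C^NN!\,\Big(\int_U|D_\sigma|+N^{-2N}\Big).
$$
Insert the approximating polynomial into (S5). By homogeneity, every $\sigma$ of total mass zero satisfies
$$
|\Psi_\sigma|\le Ce^{-2\kappa'N}\|\sigma\|+(CN)^N\|D_\sigma\|_{L^1(U)}.
$$

Extend the functional $(\sigma,D_\sigma)\mapsto\Psi_\sigma$, by the Hahn–Banach theorem, to all pairs $(\sigma,D)$ with $D\in L^1(U)$, keeping this bound. Its restriction to $L^1(U)$ is represented by a function $w$ with $|w|\le(CN)^N$. Then $|\Psi_\sigma-\int_UwD_\sigma|\le Ce^{-2\kappa'N}\|\sigma\|$. Take $\sigma=\delta_\rho-\delta_0$. ∎

### S1.3 A Preliminary Estimator

**Lemma S5.** *There is an estimator with values in a finite subset of $\Theta$ such that, with $H'=\hat H$,*
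$$
\sup_\Theta\ \mathbb E\int_0^1\Delta_t^2\,dt\le\epsilon_n^2.
$$
*Here $\epsilon_n=n^{-\alpha/(2\alpha+1)}(\log n)^C$ for Gaussian components and $\epsilon_n=Cn^{-c}$ for Student components.*

*Proof.* Draw independent auxiliary vectors $\mathbf y_i^*\sim\mu$. The regression function of $1\{\mathbf y_i\le\mathbf y_i^*\}$ on $(\mathbf y_i^*,\mathbf x_i,t_i)$ is $H$. For responses in $[0,1]$, least squares over a finite set $\mathcal N$ of $[0,1]$-valued functions has squared $L^2$ risk at most
$$
2\min_{H'\in\mathcal N}\|H'-H\|_2^2+C(1+\log|\mathcal N|)/n
$$
(Györfi et al., 2002, Theorem 7.1). We construct a net for the functions $H$ in the supremum norm.

Consider Gaussian components. Let $\sigma$ be a contrast, $M=\lceil\sqrt{2L}\rceil$ and $d=\lceil L\rceil$. Clipping the coordinates to $[-M,M]$ changes $D_\sigma$ by at most $C\epsilon$. Divide $[-M,M]^m$ into unit cubes. The bound (S1) is invariant under real translations. So by (S9), on each cube $D_\sigma$ is within $\epsilon$ of a polynomial of degree less than $d$.

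Interpolation at $d^m$ tensor Chebyshev nodes has Lebesgue constant at most $(1+\log d)^m$. The union $\mathcal G$ of these nodes therefore satisfies
$$
|\mathcal G|\le L^C,\qquad\|D_\sigma\|_\infty\le L^C\big(\max_{\mathcal G}|D_\sigma|+\epsilon\big).
$$

The ball $\mathcal H$ has $\epsilon$-entropy at most $C\epsilon^{-1/\alpha}$. Cover, to accuracy $\epsilon$, the functions $t\mapsto D_{K_t}(\mathbf a)$ for $\mathbf a\in\mathcal G$, the varying coefficients, and $\boldsymbol\xi$. Choose one element of $\Theta$ from each nonempty cell. The margins are Lipschitz in $(\eta_k,\boldsymbol\xi_k)$ uniformly in $y$, because their Fisher information is bounded on compact sets. We obtain a net of accuracy $\epsilon L^C$ with $\log|\mathcal N|\le\epsilon^{-1/\alpha}L^C$. Take $\epsilon=n^{-\alpha/(2\alpha+1)}$.

For Student components, use a grid of mesh $\epsilon$ in $[0,1]^m$ and the Lipschitz property of copulas. This gives accuracy $C\epsilon$ with $\log|\mathcal N|\le C\epsilon^{-m-1/\alpha}$, and hence a polynomial rate. ∎

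### S1.4 Perturbations with Unit Variances

The next lemma allows us to multiply a suitable signed mixture by a high power of $z_1$ without leaving the span of the densities $\phi_{\mathbf R}$, $\mathbf R\in\mathcal Q$.

**Lemma S6.** *Let $m\ge3$ and $N\ge1$. There is a probability measure $\chi$ on $\mathcal Q$ with the following property. For each $j\in\{0,\dots,N-1\}$ with $j\equiv N-1\pmod2$, some signed measure $\sigma$ on $\mathcal Q$ satisfies*
$$
f_\sigma=\partial_1\big\{z_1^j\,(\partial_1\partial_2\partial_3)^Nf_\chi\big\},\qquad\sigma(\mathcal Q)=0,\qquad\|\sigma\|\le(CN)^{2N}.
$$

*Proof.* Use the entries above the diagonal as coordinates on $\mathcal Q$. The identity matrix is the origin and is an interior point. Let $\chi$ be the convolution of $2N$ copies of a smooth bump density of width $c/N$, with $c$ small enough that $\chi$ is supported in the interior of $\mathcal Q$. Placing each derivative on a different factor gives
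$$
\|\partial_{\mathbf R}^{\mathbf g}\chi\|_1\le(CN)^{|\mathbf g|},\qquad|\mathbf g|\le2N.\tag{S12}
$$

Let $\mathbf 1_l$ be the $l$th unit multi-index. Since $z_1\phi_{\mathbf R}=-\sum_lR_{1l}\partial_l\phi_{\mathbf R}$, every multi-index $\mathbf e$ satisfies
$$
z_1\,\partial^{\mathbf e}\phi_{\mathbf R}=-\sum_{l=1}^mR_{1l}\,\partial^{\mathbf e+\mathbf 1_l}\phi_{\mathbf R}-e_1\,\partial^{\mathbf e-\mathbf 1_1}\phi_{\mathbf R}.
$$
Start from $\mathbf e=(N,N,N,0,\dots,0)$, apply this identity $j$ times, and then apply $\partial_1$. This writes $\partial_1\{z_1^j(\partial_1\partial_2\partial_3)^N\phi_{\mathbf R}\}$ as a sum of at most $(m+1)^N$ terms $b\,P(\mathbf R)\,\partial^{\mathbf e}\phi_{\mathbf R}$, where $P$ is a monomial of degree at most $N$. If a term arose from $i$ steps that lowered $e_1$, then
$$
|b|\le(2N)^i,\qquad|\mathbf e|=3N+j+1-2i\le4N-2i,
$$
and $|\mathbf e|$ is even.

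For each $k$, the quantity $2e_k-|\mathbf e|$ starts at a value of at most $-N$. It changes by one at each of at most $N$ steps. Hence $2\max_ke_k\le|\mathbf e|$ in every final term.

A nonzero multi-index of even length satisfying this inequality has at least two positive entries. It keeps both properties when one is subtracted from each of its two largest entries. By induction, $\partial^{\mathbf e}$ is a product of $|\mathbf e|/2$ operators $\partial_k\partial_l$ with $k\ne l$. By (S2), $\partial^{\mathbf e}\phi_{\mathbf R}=\partial_{\mathbf R}^{\mathbf g}\phi_{\mathbf R}$ for some $\mathbf g$ with $|\mathbf g|\le2N-i$.

Integrate each term against $\chi$ and integrate by parts. The result is a mixture with signed mixing density $\pm b\,\partial_{\mathbf R}^{\mathbf g}(P\chi)$. Derivatives of $P$ of order $k$ are bounded by $N^k$ on $\mathcal Q$. By Leibniz's rule and (S12), this density has $L^1$ norm at most $(2N)^i(CN)^{2N-i}$. Summing the terms gives $\sigma$ and the bound on its norm. Finally, $\sigma(\mathcal Q)=\int f_\sigma=0$, because $f_\sigma$ is a derivative of a Schwartz function. ∎

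## S2. Proofs

**Proof of Theorem 1.** If two mixtures give the same joint distribution, their contrast $\sigma$ satisfies $D_\sigma=0$ on $\prod_k\mathcal A_k$.

*Step 1: Growth in a sector.* Let $\boldsymbol\Sigma$ be a covariance matrix of size at most $m$ with eigenvalues in $[\lambda_0,m]$. Let $\mathbf a$ and $\mathbf b$ be real vectors in a bounded set. We claim that, uniformly in these choices,
$$
|\Phi_{\boldsymbol\Sigma}(\mathbf a+\zeta\mathbf b)|\le Ce^{C|\zeta|}\qquad\text{whenever }\operatorname{Re}\zeta^2\ge0.\tag{S13}
$$
We use induction on the size, with $\Phi_{\boldsymbol\Sigma}=1$ for size zero. Conditioning on each coordinate gives
$$
\frac d{d\zeta}\Phi_{\boldsymbol\Sigma}(\mathbf a+\zeta\mathbf b)=\sum_jb_j\,\phi_{\Sigma_{jj}}(a_j+\zeta b_j)\,\Phi_{\boldsymbol\Sigma^{(j)}}(\mathbf a^{(j)}+\zeta\mathbf b^{(j)}).
$$
Here $\mathbf a^{(j)}=\mathbf a_{-j}-\boldsymbol\Sigma_{-j,j}a_j/\Sigma_{jj}$, and $\mathbf b^{(j)}$ is defined likewise. The Schur complement $\boldsymbol\Sigma^{(j)}$ again has eigenvalues in $[\lambda_0,m]$. The identity extends from real to complex $\zeta$.

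In the sector, $\operatorname{Re}\{(a_j+\zeta b_j)^2\}\ge-C|\zeta|$. The induction hypothesis thus bounds the derivative by $Ce^{C|\zeta|}$. Integrating along a ray proves (S13).

*Step 2: Rich sets determine a section.* Fix real values of all but one argument of $D_\sigma$, and let $D(\zeta)$ be the resulting entire function. By (S13), the two functions $D(\pm\sqrt w)e^{-2C\sqrt w}$ are bounded and holomorphic on $\operatorname{Re}w>0$.

If $D\not\equiv0$, their zeros obey the Blaschke condition $\sum\operatorname{Re}w/(1+|w|^2)<\infty$. The real zeros of $D$ then satisfy $\sum a^2/(1+a^4)<\infty$, and only finitely many lie in $[-1,1]$. They cannot contain a set satisfying (2).

If all margins are rich, we apply this to one coordinate after another and obtain $D_\sigma\equiv0$.

*Step 3: The remaining sufficient case.* Let $m=2$, let $F_1$ be rich, and let $F_2$ be finite but not a two-point distribution with equal masses. Then $\mathcal A_2$ contains some $b\ne0$. Step 2 gives $D_\sigma(\cdot,b)\equiv0$. By (S3), $\sigma_k=0$ for all $k$ in $E=\{k\ge1:\mathrm{He}_{k-1}(b)\ne0\}$.

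Consecutive Hermite polynomials have no common zero, and $\mathrm{He}_{k+1}(b)=b\,\mathrm{He}_k(b)-k\,\mathrm{He}_{k-1}(b)$. Therefore at least one of $k$ and $k+2$ belongs to $E$. The sum of $1/k$ thus diverges over the even elements of $E$, and also over the odd elements.

By Müntz's theorem, each of these two sets of powers spans a dense subspace of the continuous functions on $[0,r]$ that vanish at zero. By parity, every $\rho^k$ with $k\ge1$ is a uniform limit on $[-r,r]$ of combinations of powers from $E$. Hence all $\sigma_k$ vanish, and $c_\sigma=0$ by (S3).

*Step 4: Necessity.* Let $m=2$. If both margins are finite, equality of the joint distributions imposes finitely many linear conditions on $\sigma$. Some nonzero contrast satisfies them, and $c_\sigma\ne0$ by (S3). If $\mathcal A_2=\{0\}$, take $\sigma=(\delta_r+\delta_{-r})/2-\delta_0$. Then $v$ is odd almost everywhere, so $D_\sigma(\cdot,0)\equiv0$ by (S4), while $\sigma_2\ne0$.

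Now let $m\ge3$ and let $F_1$ be finite. Put $N=2|\mathcal A_1|+1$ and
$$
g(\mathbf z)=\prod_{a\in\mathcal A_1}(z_1^2-a^2)\cdot(\partial_1\partial_2\partial_3)^Nf_\chi(\mathbf z).
$$
By Lemma S6 and linearity, a positive multiple of $\partial_1g$ equals $f_\sigma$ for some contrast $\sigma$. A partial derivative of a nonzero Schwartz function is nonzero, so $f_\sigma\ne0$.

The function $g$ vanishes at each threshold of $F_1$ and at $z_1=\pm\infty$. Hence $f_\sigma$ integrates to zero in $z_1$ over each cell, for every $(z_2,\dots,z_m)$. The two mixtures therefore give the same law to $(y_1,z_2,\dots,z_m)$, and thus to $\mathbf y$. ∎

The next two proofs use Le Cam's two-point bound. If the laws of the sample under two parameters are within $1/2$ in total variation, the minimax risk is at least a quarter of the distance between the two targets.

**Proof of Theorem 2.** *Step 1: Upper bounds.* Estimate $c_{K_t}$ by $c_{\hat K_t}$, with $\hat K$ from Lemma S5. Apply Lemmas S2 and S3 to $\sigma=K_t-\hat K_t$. In a regular configuration, the loss at $t$ is at most $C\Delta_t^c$, and Jensen's inequality proves (a).

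In general, the event $\Delta_t>\epsilon_n^{1/2}$ has probability at most $\epsilon_n$ jointly over the data and $t$. On this event the loss is at most 2. On its complement, Lemma S3(a) bounds the loss by $n^{-c/\log\log n}$.

For the lower bounds, fix any admissible $(\boldsymbol\beta,\boldsymbol\xi)$ and use kernels that are constant in $t$. The thresholds of the finite responses lie in a fixed bounded set.

*Step 2: Lower bound for $m\ge3$.* Let the first response be finite. Take $\sigma$ from Lemma S6 with $j=N-1$, so that $f_\sigma=\partial_1g$ with $g=z_1^{N-1}(\partial_1\partial_2\partial_3)^Nf_\chi$. Let $\Lambda=(CN)^{2N}$ be the bound on $\|\sigma\|$, with $C\ge1$. Choose two probability measures with difference $\sigma/\Lambda$.

Apply Cauchy's formula on circles of radius $\sqrt N$ in the first three coordinates, and use (S1). For bounded $a$,
$$
\int|g(a,z_2,\dots,z_m)|\,dz_2\cdots dz_m\le C^N(N!)^3N^{-3N/2}\le C^NN^{3N/2}.
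$$
On a cell $(a,a']$, the difference between the two laws of $(y_1,z_2,\dots,z_m)$ has density $\{g(a',\cdot)-g(a,\cdot)\}/\Lambda$. The total variation distance for one observation is therefore at most $C^NN^{-N/2}$. For $N=\lceil3\log n/\log\log n\rceil$, this is $o(1/n)$.

To separate the two copulas, integrate by parts:
$$
\Big|\int z_1^2z_2^Nz_3^Nf_\sigma\Big|=2\Big|\int(z_1z_2z_3)^N(\partial_1\partial_2\partial_3)^Nf_\chi\Big|=2(N!)^3.
$$
Hölder's inequality gives $\int z_1^4z_2^{2N}z_3^{2N}\phi_{\mathbf R}\le(4N+3)!!\le(CN)^{2N}$. By the Cauchy–Schwarz inequality,
$$
4(N!)^6\le\|f_\sigma\|_1\,\Lambda\,(CN)^{2N}.
$$
Hence $\|f_{\sigma/\Lambda}\|_1\ge e^{-CN}$, and (S11) gives $\|D_{\sigma/\Lambda}\|_\infty\ge e^{-CN}$. The two-point bound completes this case.

*Step 3: Lower bound for $m=2$.* Both responses are finite. Define
$$
v(s_0\cos\tau)=\sin\{(2N+1)\tau\},\qquad0\le\tau\le\pi.
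$$
Equivalently, $v(s_0x)=\sqrt{1-x^2}\,U_{2N}(x)$, where $U_{2N}$ is the Chebyshev polynomial of the second kind. This function is even, vanishes at $\pm s_0$, and is orthogonal to all polynomials of degree less than $2N$.

Define $\sigma$ by $\sigma([-r,\rho])=-(1+s^2)v(s)$. Then $\sigma(\mathcal Q)=0$ and $2\le\|\sigma\|\le CN$. Choose two probability measures with difference $\bar\sigma=\sigma/\|\sigma\|$.

Only the even part of the kernel in (S4) contributes. That part is
$$
e^{-(a^2+b^2)(1+s^2)/2}\cosh\big(ab\,s\sqrt{1+s^2}\big).
$$
It is entire in $s$, and at most $e^{C(1+|s|^2)}$ in modulus for bounded $(a,b)$. By Cauchy's estimate on $|s|=\sqrt N$, its Taylor polynomial of degree $2N-1$ approximates it on $[-s_0,s_0]$ within $(C/N)^N$. Orthogonality gives $|D_{\bar\sigma}(a,b)|\le(C/N)^N$ at every pair of thresholds.

All cell probabilities are bounded below. Indeed, each cell contains a square of fixed size in a bounded region, where the densities $\phi_\rho$ are uniformly positive. The $\chi^2$ divergence for one observation is thus at most $(C/N)^{2N}$. This is $o(1/n)$ for
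$$
N=\lceil(1/2+\delta)\log n/\log\log n\rceil,\qquad\delta>0\text{ fixed}.\tag{S14}
$$

For the separation, we use the classical formula
$$
\int_{-1}^1\frac{\sqrt{1-x^2}\,U_k(x)}{\zeta-x}\,dx=\pi\big(\zeta-\sqrt{\zeta^2-1}\big)^{k+1},\qquad\zeta\notin[-1,1],
$$
with the branch for which $\sqrt{\zeta^2-1}\sim\zeta$ at infinity. At $\zeta=iy/s_0$ with $y>0$, it gives
$$
\int_{-s_0}^{s_0}\frac{v(s)\,ds}{y^2+s^2}=(-1)^N\frac\pi y\,e^{-(2N+1)\operatorname{arsinh}(y/s_0)}.
$$
Now $(\omega^2+s^2)^{-1/2}=\frac2\pi\int_0^\infty(y^2+s^2)^{-1}du$ with $y=\sqrt{\omega^2+u^2}$. Substitute this into (S5). The resulting integrand in $u$ has constant sign, so keeping only $u\le1/N$ yields
$$
|\Psi_{\bar\sigma}|\ge cN^{-2}e^{-2\kappa N}.\tag{S15}
$$
By (S6), $\|D_{\bar\sigma}\|_\infty\ge e^{-CN}$, and the two-point bound applies. In both cases $\|c_\sigma\|_1\ge\|D_\sigma\|_\infty$, so the lower bound holds for both losses. ∎

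**Proof of Theorem 3.** Label the two responses 1 and 2. For the lower bounds we make the other latent coordinates independent of them and of each other. For the upper bounds we discard the other responses, which preserves (A1)–(A3) after decreasing $\ell_0$. Thus we may take $m=2$.

*Step 1: Part (a).* By Lemmas S2, S3(c) and S5, the plug-in estimator has risk at most $C\epsilon_n^\gamma$ for every $\gamma<1$. This is the upper bound.

For the lower bound, fix the margins and take $K_t=\{1-p(t)\}\delta_0+p(t)\delta_r$, where $p\in\mathcal H$ and $1/4\le p\le3/4$. Then (A2) holds and $\Psi=\psi(r)p$. The data can be simulated from a binary regression sample with success probability $p(t)$. The minimax $L^1$ risk for that problem is at least $cn^{-\alpha/(2\alpha+1)}$ (Stone, 1982).

*Step 2: Lower bound in part (b).* By (S14), (S15) and the two-point bound,
$$
\mathcal R_n(\Psi)\ge\exp\{-(\kappa(1+2\delta)+o(1))\log n/\log\log n\}
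$$
for every $\delta>0$.

*Step 3: A corrected response for part (b).* Fix $\delta\in(0,1/2)$ and $\kappa'\in(0,\kappa)$, and put $\gamma=1-\delta$. Constants may now depend on these choices. Compute the estimator of Lemma S5 from half of the sample, and condition on it.

For an observation in the other half, let $Y_k$ indicate that $y_k$ is in its lowest category. Let $u_k=\mathbb E(Y_k\mid\mathbf x,t)$, let $\hat u_k$ be its fitted value, and put $\hat a_k=\Phi^{-1}(\hat u_k)$. Define
$$
V=Y_1Y_2-\hat u_1\hat u_2-\sum_{k=1}^2\partial_kC_{\hat K_t}(\hat{\mathbf u})\,(Y_k-\hat u_k).
$$
Both $\mathbf u$ and $\hat{\mathbf u}$ lie in a fixed compact square in $(0,1)^2$. On this square all Gaussian copula mixtures have uniformly bounded first and second derivatives. In particular, $|V|\le C$.

Lemma S2, (S8) and Cauchy's estimate give $|\nabla C_{K_t}-\nabla C_{\hat K_t}|\le C\Delta_t^\gamma$ on this square. The definition of $\mu$ gives $\mathbb E(|\mathbf u-\hat{\mathbf u}|^2\mid t)\le C\Delta_t^2$. Expanding $C_{K_t}$ at $\hat{\mathbf u}$, we obtain
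$$
\mathbb E(V\mid\mathbf x,t)=D_{K_t}(\hat{\mathbf a})-\Phi(\hat a_1)\Phi(\hat a_2)+\mathrm{rem},\qquad|\mathrm{rem}|\le C\big(\Delta_t^\gamma|\mathbf u-\hat{\mathbf u}|+|\mathbf u-\hat{\mathbf u}|^2\big).
$$
Since $\Delta_t\le1$, we have $\mathbb E(|\mathrm{rem}|\mid t)\le C\Delta_t^{2\gamma}$.

*Step 4: Upper bound in part (b).* The conditional law $Q_t$ of $\hat{\mathbf a}$ given $t$ is known, because the design is known. By (A3) for the fitted parameter, $Q_t$ dominates $c$ times Lebesgue measure on a square of fixed side in a bounded region. After shrinking it, we may take this square $U_t$ to be the first suitable member of a fixed finite list.

Let $w_t$ be the function of Lemma S4 for $U_t$, extended by zero. Put
$$
W_t=w_t\cdot\frac{d(\mathrm{Leb}|_{U_t})}{dQ_t}.
$$
Then $|W_t|\le(CN)^N$. Integrating the bound of Lemma S4 against $K_t$ and using Step 3 gives
$$
\big|\mathbb E\{W_t(\hat{\mathbf a})V\mid t\}-\Psi(t)\big|\le Ce^{-2\kappa'N}+(CN)^N\Delta_t^{2\gamma}.
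$$

Divide $[0,1]$ into bins of length $h=1/\lceil n^\delta\rceil$. On each bin, set
$$
\hat\Psi=\frac1{n_2h}\sum_{i:\,t_i\in\text{bin}}W_{t_i}(\hat{\mathbf a}_i)V_i,
$$
where the sum uses the $n_2$ observations of the second half. Its conditional mean is the bin average of $\mathbb E\{W_t(\hat{\mathbf a})V\mid t\}$. Its conditional variance is at most $(CN)^{2N}/(nh)$.

Because $\alpha\ge1/2$, (A2) and (S6) give $|\Psi(t)-\Psi(t')|\le C|t-t'|^{1/4}$. Therefore
$$
\mathbb E\int_0^1|\hat\Psi-\Psi|\le Ce^{-2\kappa'N}+Ch^{1/4}+(CN)^N\big\{\epsilon_n^{2\gamma}+(nh)^{-1/2}\big\}.
$$
Again because $\alpha\ge1/2$, the expression in braces is at most $n^{-1/2+\delta/2+o(1)}$.

Take $N=\lfloor(1/2-\delta)\log n/\log\log n\rfloor$, so that $(CN)^N\le n^{1/2-\delta+o(1)}$. All terms except the first are then polynomially small. Hence
$$
\mathcal R_n(\Psi)\le\exp\{-(\kappa'(1-2\delta)+o(1))\log n/\log\log n\}.
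$$
Let $\delta\downarrow0$ and $\kappa'\uparrow\kappa$. ∎

**Proof of Theorem 4.** In this proof, $D_\sigma$ and $f_\sigma$ denote mixtures of multivariate Student distribution functions and densities. Let $\sigma=K_t-\hat K_t$, with $\hat K$ from Lemma S5. By that lemma and Jensen's inequality, it suffices to prove $\|f_\sigma\|_1\le C\Delta_t^c$.

Lemma S2 does not depend on the copula family. Change variables from normal to Student quantiles on $\prod_kJ_k$. This gives a cube $U$ of fixed side, in a fixed bounded region, with $\int_U|D_\sigma|\le C\Delta_t$.

The function $f_\sigma=\partial_1\cdots\partial_mD_\sigma$ is uniformly Lipschitz. Convolve it with a smooth bump of small width $h$ and move the derivatives onto the bump. On the concentric cube $U'$ of half the side, we get $|f_\sigma|\le C(h+h^{-2m}\Delta_t)$. Optimizing over $h$ gives
$$
\sup_{U'}|f_\sigma|\le C\Delta_t^{1/(2m+1)}.\tag{S16}
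$$

For $(w_0,\mathbf w)\in\mathbb R^{m+1}\setminus\{\mathbf 0\}$, define
$$
G(w_0,\mathbf w)=\int|\mathbf R|^{-1/2}\big(w_0^2+\mathbf w^\top\mathbf R^{-1}\mathbf w/\nu\big)^{-(\nu+m)/2}\,\sigma(d\mathbf R).
$$
This function is homogeneous of degree $-(\nu+m)$, and $f_\sigma(\mathbf a)$ is a constant multiple of $G(1,\mathbf a)$.

The quadratic forms in the integrand have eigenvalues in a fixed compact subinterval of $(0,\infty)$. Hence there is a $\delta>0$ such that their real parts are at least $c$ on the complex ball of radius $4\delta$ around any point $\mathbf p$ of the real unit sphere. On each such ball, $G$ is holomorphic and $|G|\le C$. After decreasing $\delta$, (S16) and homogeneity give $|G|\le C\Delta_t^c$ on the real ball of radius $\delta$ around one point of the sphere.

Suppose that $|G|\le\epsilon$ on the real ball of radius $\delta$ around a point $\mathbf p$ of the sphere. For a real unit vector $\mathbf e$, apply the two-constants theorem to $\zeta\mapsto G(\mathbf p+\zeta\mathbf e)$ on the disc $|\zeta|<4\delta$ slit along $[-\delta,\delta]$. On $[-2\delta,2\delta]$, the harmonic measure of the slit is at least an absolute constant $\tau>0$. Hence $|G|\le C\epsilon^\tau$ on the real ball of radius $2\delta$ around $\mathbf p$.

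We may therefore move the center by $\delta$ along the sphere and repeat. Every point is reached in at most $\lceil\pi/\delta\rceil$ steps, so $|G|\le C\Delta_t^c$ on the whole sphere. By homogeneity,
$$
|f_\sigma(\mathbf a)|\le C\Delta_t^c\,(1+|\mathbf a|^2)^{-(\nu+m)/2},\qquad\mathbf a\in\mathbb R^m.
$$
The right side is integrable because $\nu>0$, which gives $\|f_\sigma\|_1\le C\Delta_t^c$. ∎
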